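# A Pivotal and Rate-Optimal Specification Test for Cointegrating Regression Functions with Endogeneity and Short, Semi-Long or Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies kernel specification tests in cointegrating regression with an endogenous regressor and serially dependent errors. Wang and Phillips (2016), for long memory, and Mosaferi and Kaiser (2021), for semi-long memory, showed that the Härdle–Mammen statistic converges to a multiple of a local time. In both cases the normalization depends on unknown memory parameters. We obtain the second-order limit of the statistic. It yields a self-normalized test with a standard normal null limit under short memory, long memory, and weak, moderate or strong tempering. Two moments suffice. If $n$ is the order of the number of visits of the regressor to a bounded interval, the normal limit holds for a bandwidth $h\to0$ if and only if $n^2h\to\infty$. The test detects local alternatives smaller by the factor $h^{1/4}$ than those detected through the first-order limit, and it attains the minimax separation rate over Hölder classes of order $s\ge1/4$.

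## 1 Introduction

A relation between two trending time series is usually fitted in parametric form, and that form then has to be checked. Consider the cointegrating regression

$$y_k=f(x_k)+u_k,\qquad k=1,\dots,N,\tag{1}$$

with a nonstationary regressor $x_k$ and a stationary error $u_k$ that may be correlated with it. The basic tasks are to estimate $f$ and to test whether it belongs to a family $\{g(\cdot,\theta):\theta\in\Theta\}$.

For independent data, centered quadratic kernel statistics are asymptotically normal (Hall, 1984; Härdle and Mammen, 1993). Gao et al. (2009) proved a normal limit for a kernel U-statistic with an exogenous random walk regressor. Wang and Phillips (2012) treated near-integrated regressors with martingale difference errors, and left open the case of serially dependent errors correlated with the regressor.

For that case Wang and Phillips (2016) used the uncentered Härdle–Mammen statistic. Its limit is a local time of fractional Brownian motion, and the test is not pivotal. Mosaferi and Kaiser (2021, Theorem 5.1) showed that strong tempering of the regressor shocks turns the limit into a Brownian local time. Their normalization $\sqrt N\lambda^dh$ still contains the memory parameter $d$ and the tempering parameter $\lambda$. Mosaferi, Kaiser and Nordman (2024) calibrate both statistics by subsampling, assuming that the U-statistic has a limit law. Other tests that allow endogeneity are the series tests of Dong and Gao (2018) and the portmanteau test of Wang and Zhu (2020), the latter for autoregressive errors. We know of no normal limit theorem for a quadratic kernel test in (1) with endogenous, serially dependent errors, even when $x_k$ is a random walk.

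### 1.1 Contributions

First, we show that the local time limit comes from the diagonal terms of the Härdle–Mammen statistic and that the remainder is mixed normal. This gives a standard normal test which requires no knowledge of $d$, $\lambda$, the memory regime or the error dynamics. Second, we find the exact range of vanishing bandwidths for which the test is valid. It includes bandwidths too small for the known estimation theory. Third, we derive the local power and prove minimax rate optimality. Finally, the same tools extend both limit theorems of Mosaferi and Kaiser (2021) to all tempering regimes, under weaker moment and dependence conditions.

### 1.2 Organization of the paper

Section 2 specifies the regressor and Section 3 states two tools. Estimation is treated in Section 4 and testing in Section 5. Section 6 lists what remains open. All proofs are in the Appendix.

Constants $C,c>0$ do not depend on $N$, and $N$ is always taken large. We fix a compact interval $I$ of positive length and extend functions on $I$ or $I^2$ by zero. The norm and inner product of $L^2(I)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ refer to $\mathbb R$, and $\|r\|_{\rm Lip}$ is the supremum of $|r|$ on $I$ plus its Lipschitz constant there.

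## 2 The regressor process

Let $\eta_k=(\zeta(k),\epsilon(k))'$, $k\in\mathbb Z$, be i.i.d. with $E\eta_0=0$, $E|\eta_0|^2<\infty$ and $E\zeta(0)^2=1$. The two coordinates may be dependent in any way. Put

$$x_k=\sum_{s=1}^kX_{d,\lambda}(s),\qquad X_{d,\lambda}(s)=\sum_{j\ge0}e^{-\lambda j}b_d(j)\zeta(s-j).\tag{2}$$

**Assumption 2.1.** We have $0\le\lambda=\lambda_N\to0$, $b_d(0)\ne0$, and one of the following.

- (a) $d=0$, $\sum|b_d(j)|<\infty$ and $\sum b_d(j)\ne0$.
- (b) $0<d<1/2$ and $b_d(j)\sim c_dj^{d-1}/\Gamma(d)$ with $c_d\neq0$.
- (c) $d\ge1/2$, $b_d$ is as in (b), and $\sqrt N\lambda^d\to\infty$. If $d=1/2$, also $\sqrt{N\lambda}/\log^2N\to\infty$.

**Assumption 2.2.** $\zeta(0)$ has an almost everywhere continuous density $p$ with $\sum_{i\in\mathbb Z}\sup_{[i,i+1]}p<\infty$.

Both assumptions are in force throughout. Let $\varphi$ be the characteristic function of $\zeta(0)$. The usual condition $\int(1+|t|)|\varphi(t)|dt<\infty$ implies Assumption 2.2. Indeed $p$ is then Lipschitz, so $\sup_{[i,i+1]}p\le CP(|\zeta(0)-i|\le2)^{1/2}$, which is summable.

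Let $d_N^2=Ex_N^2$. The effective sample size is

$$n:=N/d_N\asymp\max(N^{1/2-d},\sqrt N\lambda^d)\to\infty.\tag{3}$$

In the semi-long memory case, where $d>0$ and $N\lambda\to\infty$, we have $n\sim\sqrt N\lambda^d/|c_d|$.

We suppose that $N\lambda\to\mu\in[0,\infty]$. Conclusions that do not involve $\mu$ hold without this, by passing to subsequences. Put $\mathsf A(s)=0$ for $s\le0$. For $s>0$ put $\mathsf A(s)=1$ if $d=0$ or $\mu=\infty$, and $\mathsf A(s)=\int_0^se^{-\mu t}t^{d-1}dt$ otherwise. With $B$ a two-sided Brownian motion, define

$$G(t)=G_\mu(t)=c\int_{\mathbb R}\{\mathsf A(t-s)-\mathsf A(-s)\}\,dB(s),\qquad EG(1)^2=1 .$$

Thus $G$ is a standard, fractional or tempered fractional Brownian motion, as in Sabzikar and Surgailis (2018).

## 3 Initial results

Define

$$\nu_k=\sum_{j\le k}1_I(x_j),\qquad L_{N,k}=\frac{\nu_k}{n|I|},\qquad L_N=L_{N,N},\qquad \mathcal L=\lim_{\delta\to0}\frac1{2\delta}\int_0^11\{|G(t)|\le\delta\}dt .$$

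The first result adapts to (2) the local time approximations of Jeganathan (2004) and Wang and Phillips (2009).

**Proposition 3.1.**

(i) The local time $\mathcal L$ exists as an $L^1$ limit, $P(\mathcal L>0)=1$, and $L_N\to_D\mathcal L$.

(ii) For each $\varepsilon>0$ there is a bounded continuous function $\Phi$ of finitely many variables $x_{\lfloor Nt\rfloor}/d_N$, $t\in[0,1]$, with $\limsup_NE|L_N-\Phi|\le\varepsilon$.

(iii) Let $F_k=F(\eta_k,\dots,\eta_{k-m+1})$ be bounded. If $\|\chi_N\|_1=O(1)$, $\|\chi_N\|_\infty=o(n)$ and $\int|\chi_N(x)|(1\wedge|x|/d_N)dx\to0$, then

$$E\max_{k\le N}\Big|n^{-1}\sum_{j\le k}F_j\chi_N(x_j)-L_{N,k}\,EF_0\int\chi_N\Big|\to0 .$$

Let $\mathcal F_j=\sigma(\eta_i:i\le j)$. Write $E_j=E(\cdot\mid\mathcal F_j)$ for $j\ge0$, and let $E_j$ be the zero operator for $j<0$. For an adapted square-integrable sequence $X=(X_k)_{1\le k\le N}$ in a separable Hilbert space, set

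$$\beta_i(X)^2=\sum_{k=1}^NE\|E_{k+1-2^i}X_k\|^2,\qquad \mathcal M(X)=\sum_{i\ge0}2^{i/2}\beta_i(X).$$

**Proposition 3.2.** Let $X,Y$ be two such sequences, and let $S_k=\sum_{j\le k}X_j$, with $S_k=0$ for $k\le0$. For each fixed $l\ge1$,

$$E\max_{k\le N}\|S_k\|^2\le4\mathcal M(X)^2,\qquad E\max_{m\le N}\Big|\sum_{k\le m}\langle S_{k-l},Y_k\rangle\Big|\le C\mathcal M(X)\mathcal M(Y).$$

The first bound is a version of the mixingale inequality of McLeish (1975). The second controls endogeneity in quadratic forms. It spares us any estimate of fourth-order moments.

## 4 Nonparametric regression function estimation

**Assumption 4.1.** $u_k=\sum_{j\ge0}\psi_j\eta_{k-j}$ with row vectors $\psi_j$, $\sigma^2=Eu_0^2>0$, and

$$\sum_{l\ge1}l^{-3/4}\Big(\sum_{j\ge l}|\psi_j|^2\Big)^{1/2}<\infty .$$

Mosaferi and Kaiser (2021) assume $\sum j^{1/4}|\psi_j|<\infty$, which implies this summability condition, and more than two moments. Assumption 4.1 also admits long memory errors with $|\psi_j|\asymp j^{d_u-1}$ and $d_u<1/4$.

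**Assumption 4.2.** $K$ is bounded and measurable, has compact support, and $\int K=1$.

Let $\hat f(x)=\sum_ky_kK((x_k-x)/h)/\sum_kK((x_k-x)/h)$. From now on $\mathcal N$ is a standard normal variable independent of $\mathcal L$.

**Theorem 4.1.** Let Assumptions 4.1 and 4.2 hold. Suppose that $|f(x+hs)-f(x)|\le h^\gamma f_1(s)$ for small $h$, where $\gamma\in(0,1]$ and $\int|K|f_1<\infty$. If $nh\to\infty$ and $nh^{1+2\gamma}\to0$, then, jointly,

$$\sqrt{nh}\,\{\hat f(x)-f(x)\}\to_D\sigma\|K\|_2\,\mathcal N\mathcal L^{-1/2},\qquad \Big\{\sum_kK\Big(\frac{x_k-x}h\Big)\Big\}^{1/2}\{\hat f(x)-f(x)\}\to_D\sigma\|K\|_2\,\mathcal N .$$

**Remark 4.1.** Theorem 4.1 of Mosaferi and Kaiser (2021) concerns $\mu=\infty$. Untempered regressors are treated by Wang and Phillips (2016, 2024). Theorem 4.1 connects these cases for compactly supported kernels, and is a by-product of the work needed for Section 5.

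## 5 Specification test for the regression function

Write $g_\theta=g(\cdot,\theta)$ and consider $H_0:f=g_{\theta_0}$ for some $\theta_0\in\Theta$. With residuals $\hat u_k=y_k-g(x_k,\hat\theta_N)$, the statistic of Wang and Phillips (2016) is

$$T_N=\int\Big\{\sum_kK\Big(\frac{x_k-z}h\Big)\hat u_k\Big\}^2\pi(z)dz=h\sum_{j,k}\hat u_j\hat u_kW_{jk},$$

where $W_{jk}=W(x_j,x_k)$ and

$$W(x,y)=\frac1h\int K\Big(\frac{x-z}h\Big)K\Big(\frac{y-z}h\Big)\pi(z)dz .$$

Its diagonal part is $T_N^0=h\sum_k\hat u_k^2W_{kk}$. We reject for large values of

$$Z_N=\frac{\sum_{j\ne k}\hat u_j\hat u_kW_{jk}}{\hat\sigma^2\{2\sum_{j\ne k}W_{jk}^2\}^{1/2}},\qquad \hat\sigma^2=\frac{\sum_k\hat u_k^2W_{kk}}{\sum_kW_{kk}},\tag{4}$$

with $Z_N=0$ if a denominator vanishes. Put $\|r\|_\pi^2=\int r^2\pi$.

**Assumption 5.1.** $\pi\ge0$ is bounded and measurable, $\int\pi>0$, and its support lies in the interior of $I$.

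**Assumption 5.2.** $\Theta$ is a compact Euclidean set, each $g_\theta$ is Lipschitz on $I$, and for all $\theta,\theta'\in\Theta$,

$$\|g_\theta-g_{\theta'}\|_{\rm Lip}\le C|\theta-\theta'|,\qquad \|g_\theta-g_{\theta'}\|_\pi\ge c|\theta-\theta'| .$$

A convenient estimator is weighted least squares:

$$\hat\theta_N\in\arg\min_{\theta\in\Theta}\sum_k\pi(x_k)\{y_k-g(x_k,\theta)\}^2.\tag{5}$$

Define

$$d_{(0)}^2=\sigma^2\int K^2\int\pi,\qquad \kappa_2=\int\Big\{\int K(s)K(s+t)ds\Big\}^2dt,\qquad \tau^2=2\kappa_2\int\pi^2 .$$

The next theorem is the main result.

**Theorem 5.1.** Let Assumptions 4.1, 4.2, 5.1 and 5.2 hold, let $H_0$ be true, and let $h\to0$.

(i) If $|\hat\theta_N-\theta_0|=o_P((1+nh)^{-1/2})$, then $T_N/(nh)\to_Dd_{(0)}^2\mathcal L$.

(ii) If $n^2h\to\infty$ and $|\hat\theta_N-\theta_0|=o_P((n\sqrt h)^{-1/2})$, then

$$\Big(\frac{T_N}{nh},\ \frac{T_N-T_N^0}{nh^{3/2}},\ Z_N\Big)\to_D\big(d_{(0)}^2\mathcal L,\ \sigma^2\tau\mathcal L\mathcal N,\ \mathcal N\big).$$

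(iii) If $n^2h$ is bounded along a subsequence, then $\liminf P(Z_N=0)>0$ along it.

The estimator (5) satisfies the rate conditions in (i) and (ii). With this estimator, $Z_N\to_DN(0,1)$ if and only if $n^2h\to\infty$.

**Remark 5.1.** For $\mu=\infty$, part (i) is the limit in Theorem 5.1 of Mosaferi and Kaiser (2021). They require $N^{-\delta_0}nh\to\infty$ for some $\delta_0>0$, whereas (i) puts no lower bound on $h$. Their condition also implies the rate conditions in Assumption 2.1(c). Our additional regularity conditions are $b_d(0)\neq0$, boundedness of $\pi$, compact support of $K$ itself, and Assumption 5.2.

We turn to power. Let $f=f_N$ be bounded on $I$, uniformly in $N$. Put $\Delta(f)=\min_\theta\|f-g_\theta\|_\pi$, and let $\Delta_N=\Delta(f_N)$ be attained at $\theta_N$. Write $m_N=f_N-g_{\theta_N}$ on $I$ and $K_hr(z)=\int K(s)r(z+hs)ds$.

**Theorem 5.2.** Let Assumptions 4.1, 4.2, 5.1 and 5.2 hold, and use (5). Suppose that $h\to0$, $n^2h\to\infty$ and $\|K_hm_N-m_N\|_\pi=o(\Delta_N)$.

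(i) If $n\sqrt h\Delta_N^2\to\kappa\in(0,\infty)$ and $\|m_N\|_\infty\to0$, then $Z_N\to_D\mathcal N+\kappa\mathcal L/(\sigma^2\tau)$.

(ii) If $n\sqrt h\Delta_N^2\to\infty$, then $Z_N\to_P\infty$.

**Remark 5.2.** Take $f_N=g_{\theta_0}+\rho_Nm$ with $m$ bounded on $I$ and $\Delta_N\asymp\rho_N$. Then $\|g_{\theta_N}-g_{\theta_0}\|_{\rm Lip}=O(\rho_N)$, so the condition on $K_hm_N$ holds. Theorem 5.2 gives consistency when $n\sqrt h\rho_N^2\to\infty$, while Theorem 5.2 of Mosaferi and Kaiser (2021) needs $nh\rho_N^2\to\infty$. Moreover, if $(1+nh)\rho_N^2\to0$, Proposition A.3 and the proof of Theorem 5.1(i) show that $T_N/(nh)$ keeps its null limit. For

$$(n\sqrt h)^{-1/2}\ll\rho_N\ll(1+nh)^{-1/2},$$

the test calibrated by that limit therefore has trivial power, while the power of $Z_N$ tends to one.

Let $\mathcal H^s(R)$ consist of the functions whose derivatives on $I$ up to order $q=\lceil s\rceil-1$ are bounded by $R$, the last being $(s-q)$-Hölder with constant $R$.

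**Theorem 5.3.** Let Assumptions 4.1, 4.2, 5.1 and 5.2 hold, with every $g_\theta\in\mathcal H^s(R/2)$ for some $s>0$. Put

$$\rho_N^*=n^{-2s/(4s+1)},\qquad \mathcal A_N=\{f\in\mathcal H^s(R):\Delta(f)\ge\rho_N\}.$$

(i) Use (5), $h\asymp n^{-2/(4s+1)}$, and a kernel with $\int t^iK(t)dt=0$ for integers $1\le i<s$. If $\rho_N/\rho_N^*\to\infty$, then $\inf_{f\in\mathcal A_N}P_f(Z_N>z)\to1$ for every $z$.

(ii) Let $s\ge1/4$, and let the errors be i.i.d. standard normal and independent of the regressor. If $\rho_N/\rho_N^*\to0$, then for every sequence of tests $\phi_N$ and every $\theta_0$,

$$\inf_{f\in\mathcal A_N}E_f\phi_N\le E_{g_{\theta_0}}\phi_N+o(1).$$

**Remark 5.3.** The bandwidth can also be chosen without knowing $n$. Use (5), fix $0<\gamma<2$, and take $\hat h=2^{-\lfloor\gamma\log_2\nu_N+U\rfloor}$, where $U$ is an independent uniform variable on $[0,1]$.

Theorem 5.1(ii) applies to each sequence $h_i=2^{-\lfloor\gamma\log_2n\rfloor-i}$, $i\in\mathbb Z$. Pass to a subsequence on which the fractional part of $\gamma\log_2n$ converges. The index $i$ with $\hat h=h_i$ then converges, jointly with each $Z_N(h_{i'})$, to a finite function of $(\mathcal L,U)$. This function is independent of $\mathcal N$, so summing over $i$ gives $Z_N(\hat h)\to_DN(0,1)$. Since the index is tight, Theorem 5.3(i) also holds for $\hat h$ when $\gamma=2/(4s+1)$.

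## 6 Discussion and future work

Tempering is not needed to free the test from the memory parameter. Once the diagonal is removed, the same local time scales the statistic and its standard error, and it cancels. Endogeneity and serial dependence affect neither the null law nor the separation rate.

Several questions remain open. Like $T_N$, our test examines $f$ on a bounded set, and we do not treat the unweighted statistic of Wang and Phillips (2012). We have not studied adaptation to $s$ or lower bounds for $s<1/4$. All results are asymptotic, and the finite-sample accuracy of the normal approximation remains to be examined.

## Appendix A: Technical Details and Proofs

The logical order is: the preliminaries, Propositions 3.2 and 3.1, Lemmas A.1–A.4, Propositions A.1–A.3, and the theorems.

For a real martingale $M$ starting at zero, we use that $E\max|M_k|$ is bounded by $CE[M]_N^{1/2}$ (Davis) and by $CE\langle M\rangle_N^{1/2}$ (Burkholder–Gundy). By Lenglart's inequality, an $O_P$ or $o_P$ bound on $\langle M\rangle_N^{1/2}$ passes to $M_N$. Likewise, such a bound on the compensator of a sum of nonnegative terms passes to the sum. When we condition at a fixed lag $l$, these facts are applied to each residue class modulo $l$.

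### A.1 Preliminaries and Lemmas

**Coefficients.** Put $a_j=\sum_{i=0}^je^{-\lambda i}b_d(i)$, with $a_j=0$ for $j<0$. Then $x_k=\sum_{i\le k}(a_{k-i}-a_{-i})\zeta(i)$. For $l\ge1$ let $A_l=(l\wedge\lambda^{-1})^d\ge1$ and $v_l=\sqrt l\,A_l$, so that $v_{2l}\le Cv_l$. There is a fixed $m_0\geq1$ such that

$$\max_{j\le l}|a_j|\le CA_l\quad(l\ge1),\qquad |a_l|\ge cA_l\quad(l\ge m_0).\tag{A.1}$$

For $d=0$ this holds because $a_l\to\sum b_d(j)$ as $l,N\to\infty$. For $d>0$, $b_d(j)$ eventually has constant sign, and $\sum_{j=1}^le^{-\lambda j}j^{d-1}\asymp A_l$ dominates any fixed number of initial terms once $l$ and $N$ are large.

Locally uniformly in $s>0$ we have $a_{\lfloor Ns\rfloor}/a_N\to\mathsf A(s)/\mathsf A(1)$. For $d>0$ this follows from Riemann sums, which give $a_{\lfloor Ns\rfloor}\sim c_d\lambda^{-d}$ if $\mu=\infty$. For $d>0$ and $k\le N\le j$,

$$|a_{k+j}-a_j|\le CA_N(j/N)^{-\gamma},$$

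with $\gamma=1-d>1/2$ if $N\lambda\le1$, and with $\gamma=1$ otherwise, since $e^{-\lambda j}j^d\le C\lambda^{-d}$. For $d=0$, $\sum_{j\ge N}(a_{k+j}-a_j)^2\le CN\sum_{j>N}|b_d(j)|=o(N)$.

Hence, whenever $k/N\to t$, the functions $s\mapsto(a_{k-\lceil Ns\rceil}-a_{-\lceil Ns\rceil})/a_N$ converge in $L^2(\mathbb R)$ to $\{\mathsf A(t-s)-\mathsf A(-s)\}/\mathsf A(1)$. This gives $d_N\asymp v_N$, which is (3). With Lindeberg's theorem it also gives

$$x_{\lfloor Nt\rfloor}/d_N\to G(t)\ \text{in finite-dimensional distributions},\qquad \lim_{\varepsilon\to0}\limsup_N\max_{|k-j|\le\varepsilon N}\frac{E(x_k-x_j)^2}{d_N^2}=0.\tag{A.2}$$

Since $1/v_l\le l^{-1/2-d}+\lambda^dl^{-1/2}$, Assumption 2.1 yields

$$\sum_{k\le N}v_k^{-1}\le Cn,\qquad \sum_{2^i\le\varepsilon N}(2^i/v_{2^i})^{1/2}\le\{C\varepsilon^c+o(1)\}\sqrt n .\tag{A.3}$$

**Densities.** If $q\ge2$ and $|c_1|,\dots,|c_q|\asymp A$, then

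$$\int(1\wedge A|t|)^s\prod_{i\le q}|\varphi(c_it)|\,dt\le CA^{-1}q^{-(s+1)/2},\qquad s=0,1,2.\tag{A.4}$$

Indeed, on $A|t|\le1$ the product is at most $e^{-cqA^2t^2}$. Elsewhere each factor is at most some $\varrho<1$. Keeping two factors and using $\varphi\in L^2$ bounds that part of the integral by $C\varrho^{q-2}/A$.

For $1\le l\le k$, write $x_k=x_{k,l}^*+x_{k,l}'$, where $x_{k,l}'=\sum_{j<l}a_j\zeta(k-j)$ and $x_{k,l}^*$ is $\mathcal F_{k-l}$-measurable. Let $p_l$ be the density of $x'_{k,l}$. Apply (A.4) to the indices $l/2\le j<l$, or use $a_0\ne0$ if $l$ is bounded. This gives the first bound in

$$\|p_l\|_\infty\le C/v_l,\qquad E\binom{\nu(J)}{q}\le(Cn|J|)^q,\tag{A.5}$$

where $\nu(J)=\sum_{k\le N}1_J(x_k)$ for an interval $J$. The second follows by successive conditioning and (A.3).

Let $\tilde p_j$ be the density of $a_j\zeta(0)$, and let $\operatorname{osc}_\delta\tilde p_j(z)$ be its oscillation on $(z-2\delta,z+2\delta)$. For $j=0$ or fixed $j\ge m_0$ we have $|a_j|\asymp1$. By Assumption 2.2 and dominated convergence, $\|\operatorname{osc}_\delta\tilde p_j\|_1$ is then bounded for each $\delta$ and tends to zero with $\delta$, uniformly in $N$.

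We write $\Pi=\Pi_\delta$ for averaging over the cells of a partition of $I$ into intervals of length $\delta$.

**Weights.** An *error weight* is a sequence $w_k=\sum_{j\ge0}\omega_j(\eta_{k-j})$, where the $\omega_j$ are free of $N$, $E\omega_j(\eta_0)=0$, and

$$[w]:=\sum_{l\ge0}(l+1)^{-3/4}R_l<\infty,\qquad R_l^2=\sum_{j\ge l}E\omega_j(\eta_0)^2 .$$

A *weight* is an error weight or the constant sequence $\mathbf 1$, for which $[\mathbf 1]=1$. Define $u^{(m)}$ from $u$ by keeping the lags $j<m$ and replacing $\eta$ by $\eta1\{|\eta|\le m\}$ minus its mean. It is bounded, and $[u-u^{(m)}]\to0$ by dominated convergence.

**Lemma A.1.**

(i) Let $e$ be $1$ or an $L^2$-convergent sum of centered functions of the individual $\eta_i$. Let $\tilde x$ be $x_k$ with any subset of the terms $a_j\zeta(k-j)$, $j<k/2$, deleted. There is a fixed $k_0$ such that, for $\chi\ge0$,

$$E[e^2\chi(\tilde x)]\le\frac{CEe^2}{v_k}\big(\|\chi\|_1+\|\chi\|_\infty1_{k<k_0}\big),\qquad E\Big[e^2\int_I\chi(y-\tilde x)dy\Big]\le\frac{CEe^2}{v_k}\|\chi\|_1 .$$

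(ii) Let $w$ be a weight and fix $l\ge m_0+2$, or let $w=\mathbf 1$ and $l=1$. There are $V_k\ge0$ with $\sum_{l\le k\le N}EV_k\le C[w]^2n$ such that

$$E_{k-l}[w_k^2\Gamma(x_k)]\le V_k\|\Gamma\|_1$$

for every $\mathcal F_{k-l}$-measurable random function $\Gamma\ge0$ on $I$.

*Proof.* (i) For bounded $k$ both bounds are trivial, whatever $\tilde x$ is. For large $k$, split $e$ into its odd-indexed and even-indexed terms; no splitting is needed if $e=1$. Condition on all $\eta_i$ except those with $i$ even and $1\le i\le k/2$. The odd part is then fixed, and by (A.1) and (A.4) the variable $\tilde x$ has a conditional density at most $C/v_k$. The even part is treated symmetrically. For the second bound, apply the first to $x\mapsto\int_I\chi(y-x)dy$.

(ii) An error weight is the sum of $\omega_{m_0}(\eta_{k-m_0})$ and the remaining terms. Each of these two parts $e$ is free of $\eta_{k-j}$ for some $j\in\{m_0,m_0+1\}$. For $w=\mathbf 1$ take $e=1$ and $j=0$. With $\tilde x=x_k-a_j\zeta(k-j)$, integration over $\eta_{k-j}$ gives

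$$E_{k-l}[e^2\Gamma(x_k)]\le\|\Gamma\|_1E_{k-l}\Big[e^2\sup_{y\in I}\tilde p_j(y-\tilde x)\Big].$$

The supremum is at most $|I|^{-1}\int_I(\tilde p_j+\operatorname{osc}_{|I|}\tilde p_j)(y-\tilde x)dy$. Now use (i) and (A.3). ∎

For a weight $w$ and $1\le l\le k$, define $z_{k,l}^w\in L^2(I)$ by $E_{k-l}[w_k\chi(x_k)]=\langle\chi,z_{k,l}^w\rangle$ for bounded $\chi$ on $I$. Explicitly, for $\mathbf 1$ and for an error weight,

$$z^{\mathbf 1}_{k,l}=p_l(\cdot-x_{k,l}^*),\qquad z_{k,l}^w=(E_{k-l}w_k)\,p_l(\cdot-x_{k,l}^*)+q_l(\cdot-x_{k,l}^*),$$

where $q_l(y)dy=E[w_k-E_{k-l}w_k;\,x_{k,l}'\in dy]$. Let $z^\circ_{k,l}$ be $z^{\mathbf 1}_{k,l}$ minus its average over $I$. Write $z^w=(z^w_{k,1})_k$ and $z^\circ=(z^\circ_{k,1})_k$.

The Fourier estimates below are of the kind used for scalar sums by Wang and Phillips (2016) and Duffy (2016).

**Lemma A.2.** For an error weight $w$,

$$\mathcal M(z^w)\le C[w]\sqrt n,\qquad \mathcal M(z^\circ)\le C\sqrt n,\qquad \lim_{\delta\to0}\limsup_Nn^{-1/2}\mathcal M((1-\Pi_\delta)z^w)=0 .$$

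*Proof.* Put $\Psi_l=\sum_{j<l}(E\omega_j^2)^{1/2}$. The Fourier transform of $q_l$ is

$$\sum_{j<l}E[\omega_j(\eta_0)e^{ita_j\zeta(0)}]\prod_{j'<l,\,j'\ne j}\varphi(a_{j'}t).$$

As $\omega_j$ is centered, the expectation has modulus at most $C(E\omega_j^2)^{1/2}(1\wedge A_l|t|)$. Fourier inversion, Plancherel's identity and (A.4) give, for $l$ beyond a fixed bound,

$$\|q_l\|_2^2\le C\Psi_l^2/(lv_l),\qquad \|q_l\|_\infty^2\le C\Psi_l^2/(lv_l^2).\tag{A.6}$$

For bounded $l$ the first estimate persists, because Cauchy–Schwarz gives $\|q_l\|_2^2\le\|p_l\|_\infty\Psi_l^2$. Also $\|p_l\|_2^2\le C/v_l$. We conclude that

$$E\|z_{k,l}^w\|^2\le\frac{C(R_l^2+\Psi_l^2/l)}{v_lv_k}.\tag{A.7}$$

Indeed, if $l\le k/2$, use the $L^2$ estimates and Lemma A.1(i). If $l>k/2$ and $l$ is large, use the supremum estimates and $v_k\le Cv_l$. In the remaining case $k$ is bounded and the $L^2$ estimates suffice.

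Since $E_{k-l}z_{k,1}^w=z_{k,l}^w$ and $v_l\ge\sqrt l$, (A.3) and (A.7) give, for $i\ge1$,

$$2^{i/2}\beta_i(z^w)\le C\sqrt n\,(2^{i/4}R_{2^i-1}+2^{-i/4}\Psi_{2^i-1}),\tag{A.8}$$

and $\beta_0=\beta_1$. By Cauchy–Schwarz on dyadic blocks, $\Psi_{2^i-1}\le\sum_{j<i}2^{j/2}R_{2^j-1}$. So (A.8) sums to at most $C[w]\sqrt n$.

Put $\partial_t\chi=\chi(\cdot+t)-\chi$. For any $\chi\in L^2(\mathbb R)$, Jensen's inequality gives

$$\|(1-\Pi_\delta)\chi\|^2\le\delta^{-1}\int_{-\delta}^\delta\|\partial_t\chi\|^2dt.\tag{A.9}$$

For $|t|\le|I|$ we have $|e^{its}-1|\le C(1\wedge A_l|s|)$. Hence $\partial_tp_l$ obeys the same estimates as $q_l$, with $\Psi_l=1$. Taking $\delta=|I|$ in (A.9) gives $E\|z_{k,l}^\circ\|^2\le C/(lv_lv_k)$, and the second claim follows.

Finally, (A.9) and Lemma A.1(i) give

$$\beta_0((1-\Pi_\delta)z^w)^2\le Cn\sup_{|t|\le\delta}(R_1^2\|\partial_tp_1\|_2^2+\|\partial_tq_1\|_2^2).$$

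The functions $p_1,q_1$ do not depend on $N$, so the supremum tends to zero with $\delta$. Each $\beta_i((1-\Pi_\delta)z^w)$ is bounded both by this $\beta_0$ and by $\beta_i(z^w)$. Dominated convergence, with the majorant (A.8), proves the last claim. ∎

Call $(w,\chi)$ *centered* if $w$ is an error weight, or if $w=\mathbf 1$ and $\int_I\chi=0$. For bounded $H$ on $I^2$ put

$$\|H\|_\star^2=\sup_x\int\{H(x,y)^2+H(y,x)^2\}dy,\qquad H_1(x)=\int H(x,y)dy,\qquad H_2(y)=\int H(x,y)dx .$$

**Lemma A.3.**

(i) If $\chi$ is bounded on $I$ and $(w,\chi)$ is centered, then

$$E\Big|\sum_kw_k\chi(x_k)\Big|^2\le C[w]^2(n\|\chi\|^2+\|\chi\|_\infty^2).$$

(ii) If $(w,H(\cdot,y))$ is centered for all $y$, then $X_j=w_jH(x_j,\cdot)$ satisfies $\mathcal M(X)\le C[w]\sqrt n\|H\|_\star$. If also $(w',H(x,\cdot))$ is centered for all $x$, then

$$E\max_{m\le N}\Big|\sum_{j<k\le m}w_jw_k'H(x_j,x_k)\Big|\le C[w][w']\,n\|H\|_\star .$$

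(iii) For every bounded $H$ on $I^2$,

$$E\Big|\sum_{j\ne k}u_jH(x_j,x_k)\Big|\le Cn\|H\|_\star+Cn^{3/2}\|H_1\|,$$

$$E\Big|\sum_{j\ne k}H(x_j,x_k)-n^2L_N^2\iint H\Big|\le Cn\|H\|_\star+Cn^{3/2}(\|H_1\|+\|H_2\|).$$

*Proof.* Under centering, $z^{\mathbf 1}$ may be replaced by $z^\circ$ in every inner product below.

(i) Lemma A.1(i) bounds $\beta_0$ of the summands. For $l\ge1$ their conditional expectations are $\langle\chi,z_{k,l}^w\rangle$. Apply Lemma A.2 and Proposition 3.2.

(ii) Lemma A.1(i) gives $E\|X_j\|^2\le C[w]^2\|H\|_\star^2/v_j$. Moreover $E_{j-l}X_j=\int H(x,\cdot)z_{j,l}^w(x)dx$, and this integral operator has norm at most $C\|H\|_\star$. Lemma A.2 now bounds $\mathcal M(X)$.

Take $l=m_0+2$. For $0<k-j<l$, Cauchy–Schwarz, conditioning on $\mathcal F_{k-1}$ and Lemma A.1(i) give

$$E|w_jw'_kH(x_j,x_k)|\le\{Ew_k'^21_I(x_k)\}^{1/2}\{Ew_j^2H(x_j,x_k)^2\}^{1/2}\le C[w][w']\|H\|_\star/v_j .$$

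By (A.3) these pairs obey the claimed bound. The other pairs give $\sum_{k\le m}\xi_k$, where $\xi_k=w_k'S_{k-l}(x_k)$ and $S_k=\sum_{j\le k}X_j$. By Lemma A.1(ii), Cauchy–Schwarz and Proposition 3.2,

$$E\max_m\Big|\sum_{k\le m}(\xi_k-E_{k-l}\xi_k)\Big|\le CE\Big[\max_k\|S_k\|\Big(\sum_kV_k\Big)^{1/2}\Big]\le C\mathcal M(X)[w']\sqrt n .$$

Finally, $E_{k-l}\xi_k=\langle S_{k-l},z_{k,l}^{w'}\rangle$. Passing from $z_{k,1}$ to $z_{k,l}$ does not increase $\mathcal M$. Proposition 3.2 and Lemma A.2 therefore give the same bound for the sums of these terms.

(iii) We use Hoeffding's decomposition with respect to Lebesgue measure on $I$. For the first bound, (ii) applies to $H-H_1(x)/|I|$ on both $j<k$ and $j>k$. The remainder is $(\nu_N-1)|I|^{-1}\sum_ju_jH_1(x_j)$. Bound it by (i), using $E\nu_N^2\le Cn^2$ and $\|H_1\|_\infty\le C\|H\|_\star$.

For the second bound, write $H$ as the sum of its average over $I^2$, two mean-zero functions of one variable, and a function with zero integral in each variable. The average contributes $\nu_N(\nu_N-1)|I|^{-2}\iint H$, which differs from $n^2L_N^2\iint H$ by at most $C\nu_N\|H\|_\star$. The other terms are handled by (i) and (ii) as before. ∎

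The next lemma combines the product method of McLeish (1974) with an idea of Wang (2014): a martingale with sparse increments is asymptotically independent of the regressor.

**Lemma A.4.**

(i) For each $N$ let $(M_k)_{0\le k\le N}$ be a complex martingale with $M_0=1$. If $E|M_N|^2\le C$ and $N^{-1/2}\sum|M_k-M_{k-1}|\to_P0$, then $E[M_N\phi(L_N)]\to E\phi(\mathcal L)$ for bounded continuous $\phi$.

(ii) Let $D_k$ be real martingale differences with $E\max D_k^2\to0$ and $N^{-1/2}\sum|D_k|\to_P0$. If $\sum D_k^2-V(L_N)\to_P0$ for a continuous $V\ge0$, then $(\sum D_k,L_N)\to_D(V(\mathcal L)^{1/2}\mathcal N,\mathcal L)$.

*Proof.* (i) By Proposition 3.1(ii), tightness and Fejér's theorem, $\phi(L_N)$ can be approximated in $L^2$, for large $N$, by a trigonometric polynomial in finitely many $x_{\lfloor Nt\rfloor}/d_N$. It thus suffices to prove $E[(M_N-1)Y]\to0$ for $Y=\exp(i\sum_{j\le N}c_j\zeta(j))$, where $|c_j|\le CN^{-1/2}$ for $j\ge1$.

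We have $|E_kY-E_{k-1}Y|\le|c_k|(1+|\zeta(k)|)$. By orthogonality of martingale increments, for any $a\ge1$,

$$|E[(M_N-1)Y]|\le\frac C{\sqrt N}\sum_kE|M_k-M_{k-1}|(1+|\zeta(k)|)\le\frac{Ca}{\sqrt N}E\sum_k|M_k-M_{k-1}|+C\{E\zeta(0)^21_{|\zeta(0)|>a}\}^{1/2}.$$

The variable $N^{-1/2}\sum|M_k-M_{k-1}|$ is bounded in $L^2$, so its mean tends to zero. Let $a\to\infty$.

(ii) Take $\phi$ continuous with compact support, and take $a$ larger than the maximum of $V$ on that support. Put $D_k'=D_k1\{\sum_{j<k}D_j^2\le a\}$ and $M_k=\prod_{j\le k}(1+itD_j')$. Then

$$|M_k-M_{k-1}|\le e^{t^2a/2}|tD_k|,\qquad |M_N|\le e^{t^2a/2}(1+|t|\max|D_k|),$$

so (i) applies. With probability tending to one, either $\phi(L_N)=0$ or $D_k'=D_k$ for all $k$. Since $e^{ix}=(1+ix)e^{-x^2/2+O(|x|^3)}$,

$$\{e^{it\sum D_k}-M_Ne^{-t^2V(L_N)/2}\}\phi(L_N)\to_P0 .$$

This difference is bounded in $L^2$. Take expectations and use (i). ∎

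### A.2 Proofs of Theorems

The kernel $W$ is bounded and vanishes unless $x,y\in I$ and $|x-y|\le C_0h$. In particular $\|W\|_\star\le C\sqrt h$. Continuity of translations in $L^2$ shows that $W(y+ht,y)\to\pi(y)\int K(s)K(s+t)ds$ in $L^2(dy\,dt)$. Hence, for each interval $J$,

$$h^{-1}\int_J\int W(x,y)^2dx\,dy\to\kappa_2\int_J\pi^2.\tag{A.10}$$

If $n^2h\to\infty$, Lemma A.3(iii) with $H=W^2$ gives

$$2\sum_{j\ne k}W_{jk}^2=n^2h\{\tau^2L_N^2+o_P(1)\}.\tag{A.11}$$

Next, $\int W(x,x)dx=\int K^2\int\pi$. Apply Proposition 3.1(iii) with $F_k=1$ and with $F_k=(u_k^{(m)})^2$, and let $m\to\infty$ using Lemma A.1(i). This gives

$$n^{-1}\sum_kW_{kk}=\sigma^{-2}d_{(0)}^2L_N+o_P(1),\qquad n^{-1}\sum_ku_k^2W_{kk}=d_{(0)}^2L_N+o_P(1).\tag{A.12}$$

Let $r_N=f-g_{\hat\theta_N}$ on $I$, so that $\hat u_k=u_k+r_N(x_k)$ when $x_k\in I$. By (A.12) and Minkowski's inequality,

$$|\hat\sigma-\sigma|\le\|r_N\|_\infty+o_P(1).\tag{A.13}$$

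**Proof of Theorem 4.1.** Choose $I$ with $x$ in its interior, and put $\chi=K((\cdot-x)/h)$. Proposition 3.1(iii) gives $\sum\chi(x_k)=nh\{L_N+o_P(1)\}$. By (A.3) and (A.5),

$$E\sum_k|f(x_k)-f(x)||\chi(x_k)|\le Cnh^{1+\gamma}=o(\sqrt{nh}).$$

It remains to show that $(nh)^{-1/2}\sum\xi_k$, where $\xi_k=u_k\chi(x_k)$, converges to $\sigma\|K\|_2\mathcal L^{1/2}\mathcal N$ jointly with $L_N$. By Lemma A.3(i) we may take $u=u^{(m)}$. Write

$$E_{k-1}\xi_k=\langle\Pi\chi,z^u_{k,1}\rangle+\langle\chi,(1-\Pi)z_{k,1}^u\rangle .$$

Here $\|\Pi\chi\|\le C_\delta h$ and $\|\chi\|\le C\sqrt h$. By Lemma A.2 this sequence has $\mathcal M=o(\sqrt{nh})$. Its sum and its root sum of squares are thus $o_P(\sqrt{nh})$.

Put $D_k=(\xi_k-E_{k-1}\xi_k)/\sqrt{nh}$. Then $|D_k|\le C/\sqrt{nh}$ and $E\sum|D_k|\le C\sqrt{nh}=o(\sqrt N)$. Proposition 3.1(iii) gives $\sum D_k^2=\sigma^2\|K\|_2^2L_N+o_P(1)$. Apply Lemma A.4(ii). ∎

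**Proof of Theorem 5.1.** (i) Lemma A.3(ii) gives $\sum_{j\ne k}u_ju_kW_{jk}=O_P(n\sqrt h)=o_P(n)$. With (A.12), the statistic formed from the true errors equals $nh\{d_{(0)}^2L_N+o_P(1)\}$. The quantity $T_N^{1/2}$ is a seminorm of the residual vector, and by (A.5),

$$h\sum_{j,k}|r_N(x_j)r_N(x_k)W_{jk}|=\|r_N\|_\infty^2O_P(nh+n^2h^2)=o_P(nh).$$

Thus $T_N/(nh)=d_{(0)}^2L_N+o_P(1)$.

(ii) Choose $\varepsilon_N=o((n\sqrt h)^{-1/2})$ with $\|r_N\|_{\rm Lip}=O_P(\varepsilon_N)$. Proposition A.2 with $m_N=0$ gives

$$(T_N-T_N^0)/h=U_N+O_P(n^2h\varepsilon_N^2+n\sqrt h\varepsilon_N+n^{3/2}h\varepsilon_N)=U_N+o_P(n\sqrt h).$$

Combine Proposition A.1, part (i), (A.11), (A.13) and $P(\mathcal L>0)=1$.

(iii) Let $\mathcal E_k$ be the event that $x_k\in I$ lies within $C_0h$ of an earlier $x_j\in I$. If no $\mathcal E_k$ occurs, then $Z_N=0$.

Put $\bar p(x)=\sup_{|y|<R}p_1(y-x)$ with $R>2|a_0|+\max_{y\in I}|y|$. This function is bounded and integrable. Since $P(|\zeta(0)|\le2)\ge3/4$,

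$$\alpha_k:=P(\mathcal E_k\mid\mathcal F_{k-1})\le Ch\nu_{k-1}\sup_{y\in I}p_1(y-x_{k,1}^*)\le Ch\nu_{k-1}E_{k-1}\bar p(x_k).$$

By orthogonality and (A.5), $\sum E_{k-1}\bar p(x_k)=\sum\bar p(x_k)+O_P(\sqrt n)$. As $n^2h$ is bounded, Proposition 3.1(iii) gives $\sum\alpha_k\le C_1L_N^2+o_P(1)$. Also $\max\alpha_k\le Ch\nu_N\to_P0$.

Take a continuous $\phi:[0,\infty)\to[0,1]$, supported in some $[0,b]$, with $E\phi(\mathcal L)>0$. Put $a=C_1b^2+1$. Let $\varsigma$ be the largest $k\le N$ with $\sum_{i\le k}\alpha_i\le a$ and $\max_{i\le k}\alpha_i\le1/2$. It is a stopping time because $(\alpha_k)$ is predictable. The martingale

$$M_k=\prod_{i\le k\wedge\varsigma}\frac{1-1_{\mathcal E_i}}{1-\alpha_i}$$

is bounded by $e^{2a}$ and has total variation at most $2e^{2a}$. Moreover $P(\varsigma<N,L_N\le b)\to0$. Lemma A.4(i) gives

$$0<E\phi(\mathcal L)=\lim E[M_N\phi(L_N)]\le e^{2a}\liminf P(Z_N=0).$$

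Finally, Proposition A.3 with $\Delta_N=0$ shows that (5) satisfies $|\hat\theta_N-\theta_0|=O_P(n^{-1/2})$. This implies both rate conditions. ∎

**Proof of Theorem 5.2.** In both cases $n\Delta_N^2\to\infty$. Write $r_N=m_N+\hat r$. Proposition A.3 gives $\|\hat r\|_{\rm Lip}=O_P(\Delta_N)$ and $\|r_N\|_\pi=\Delta_N\{1+o_P(1)\}$. Since $\|K_h\hat r-\hat r\|_\pi\le Ch\|\hat r\|_{\rm Lip}$, also $\|K_hr_N\|_\pi=\Delta_N\{1+o_P(1)\}$.

Apply Proposition A.2 with $\varepsilon_N=\Delta_N$. As $n^{3/2}h\Delta_N=o(n^2h\Delta_N^2)$,

$$\frac{\sum_{j\ne k}\hat u_j\hat u_kW_{jk}}{n\sqrt h}=\frac{U_N}{n\sqrt h}+n\sqrt h\Delta_N^2\{L_N^2+o_P(1)\}+O_P(\|m_N\|_\infty+\Delta_N).$$

Both claims follow from Proposition A.1, (A.11) and (A.13). In (ii), $\hat\sigma=O_P(1)$, and $\hat\sigma>0$ whenever the numerator of $Z_N$ is positive, because $W_{jk}^2\le W_{jj}W_{kk}$. ∎

**Proof of Theorem 5.3.** (i) For any sequence $f_N\in\mathcal A_N$, Taylor's formula gives $\|K_hm_N-m_N\|_\pi\le Ch^s=o(\Delta_N)$. Also $n\sqrt h\Delta_N^2\asymp(\Delta_N/\rho_N^*)^2\to\infty$. Apply Theorem 5.2(ii).

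(ii) We use the random sign construction of Ingster (1993); see also Guerre and Lavergne (2002). Choose $\rho$ with $\rho_N\ll\rho\ll\rho_N^*$, and partition $I$ into cells $J$ of length $\delta\asymp n^{-2/(4s+1)}$. Fix a nonzero smooth function with zero integral and compact support in $(0,1)$, and let $e_J$ be its copy on $J$ under an affine change of variable. For signs $s_J=\pm1$ put $m=\rho\sum_Js_Je_J$. Then $g_{\theta_0}+m\in\mathcal H^s(R)$, because $\rho=o(\delta^s)$.

As $m^2/\rho^2$ is $\delta$-periodic on $I$, we have $\|m\|_\pi\asymp\rho$. For $r=g_\theta-g_{\theta_0}$, uniformly in $\theta$ and in the signs,

$$\Big|\int mr\pi\Big|\le C\rho\|(1-\Pi_\delta)(r\pi)\|=o(\rho)\|r\|_{\rm Lip}=o(\rho)\|r\|_\pi .$$

Hence $\|m-r\|_\pi\ge c\rho$, and $g_{\theta_0}+m\in\mathcal A_N$.

Let $\Lambda$ be the likelihood ratio against $g_{\theta_0}$, averaged over independent uniform signs. Under $g_{\theta_0}$,

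$$E(\Lambda^2\mid x_1,\dots,x_N)=\prod_J\cosh\Big(\rho^2\sum_ke_J(x_k)^2\Big)\le\exp\Big(C\rho^4\sum_J\nu(J)^2\Big).$$

By (A.5) the exponent has mean at most $C\rho^4(n+n^2\delta)$, which tends to zero when $s\ge1/4$. Since $\Lambda$ has conditional mean one, $E|\Lambda-1|\to0$. The average power over the signs is therefore $E_{g_{\theta_0}}\phi_N+o(1)$. ∎

### A.3 Propositions and Their Proofs

**Proof of Proposition 3.2.** Put $X_k^i=(E_{k+1-2^i}-E_{k+1-2^{i+1}})X_k$. Then $X_k=\sum_iX_k^i$, a finite sum, and $\sum_kE\|X_k^i\|^2\le\beta_i(X)^2$. Within each residue class modulo $2^i$ the $X_k^i$ are orthogonal. They vanish for $k<2^i-1$, and from then on their partial sums form a martingale.

Doob's inequality in each class and Cauchy–Schwarz over the classes bound the $L^2$ norm of $\max_m\|\sum_{k\le m}X_k^i\|$ by $2\cdot2^{i/2}\beta_i(X)$. Summing over $i$ proves the first inequality.

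For any index set $J$ we likewise have $E\|\sum_{k\in J}X_k^i\|^2\le2^i\sum_{k\in J}E\|X_k^i\|^2$. An index lies in at most $2L$ of the windows $(k+1-2L,k-1]$, so Minkowski's inequality gives

$$\sum_kE\|S_{k-1}-S_{k+1-2L}\|^2\le2L\,\mathcal M(X)^2.\tag{A.14}$$

For the second inequality it is enough to take $l=1$, since each omitted diagonal costs at most $\beta_0(X)\beta_0(Y)$. With $L=2^i$, write

$$\langle S_{k-1},Y_k^i\rangle=\langle S_{k+1-2L},Y_k^i\rangle+\langle S_{k-1}-S_{k+1-2L},Y_k^i\rangle .$$

The first terms are martingale differences in each class modulo $L$. By the Davis inequality and Cauchy–Schwarz, their maximal sum has mean at most $C(E\max\|S_k\|^2)^{1/2}\sqrt L\beta_i(Y)$. By (A.14), the absolute values of the second terms have total mean at most $\sqrt{2L}\,\mathcal M(X)\beta_i(Y)$. Sum over $i$. ∎

**Proof of Proposition 3.1.** Fix $\varepsilon\in(0,1)$ and put $\ell=\lfloor\varepsilon N\rfloor$. Suppose first only that $\|\chi_N\|_1=O(1)$ and $\|\chi_N\|_\infty=o(n)$. Let $X_k=(1-E_{k-\ell})F_k\chi_N(x_k)$.

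By (A.5), for $1\le l\le k$ the variable $|E_{k-l}F_k\chi_N(x_k)|$ is at most $C/v_l$ and has mean at most $C/v_k$. Therefore $\beta_i(X)^2\le Cn/v_{2^i}$ for $i\ge1$, and $\beta_i(X)=0$ when $2^i>\ell$. Also $\beta_0(X)^2\le Cn\|\chi_N\|_\infty$. By (A.3) and Proposition 3.2,

$$n^{-1}E\max_k\Big|\sum_{j\le k}X_j\Big|\le C\varepsilon^c+o(1).$$

Let $s^2=\sum_{j<\ell}a_j^2$, so that $s\asymp d_N$ for fixed $\varepsilon$. The characteristic function of $s^{-1}\sum_{m\le j<\ell}a_j\zeta(k-j)$ tends to $e^{-t^2/2}$ by Lindeberg's theorem. The two estimates proving (A.4) upgrade this to $L^1$ convergence. The density therefore converges uniformly to the standard normal density $\mathfrak n$.

Condition also on $\eta_k,\dots,\eta_{k-m+1}$, whose contribution to $x_k$ is bounded in $L^1$, and use that $\mathfrak n$ is Lipschitz. Uniformly in $k\ge\ell$ and in $x^*_{k,\ell}$,

$$sE_{k-\ell}F_k\chi_N(x_k)=\mathfrak n(x_{k,\ell}^*/s)\,EF_0\int\chi_N+o(1)+O\Big(\int|\chi_N(x)|(1\wedge|x|/s)dx\Big).$$

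The factor $\mathfrak n(x^*_{k,\ell}/s)$ does not depend on $F$ or $\chi_N$. Sum over $k$ and compare with the case $F=1$, $\chi_N=1_I/|I|$. The expectation in (iii) then has upper limit at most

$$C\varepsilon^c+C_\varepsilon\limsup_N\int|\chi_N(x)|(1\wedge|x|/d_N)dx .$$

This proves (iii). Taking $F=1$ and $\chi_N(x)=(2\delta d_N)^{-1}1\{|x|\le\delta d_N\}$ also gives

$$\lim_{\delta\to0}\limsup_NE|L_N-L_N^\delta|=0,\qquad L_N^\delta=\frac1{2\delta N}\sum_k1\{|x_k|\le\delta d_N\}.\tag{A.15}$$

By (A.3) and (A.5), $N^{-1}\sum_kE|\chi(x_k/d_N)|\le C\|\chi\|_1$. We may thus replace the indicator in $L_N^\delta$ by a bounded Lipschitz function, at an arbitrarily small cost in $L^1$. By (A.2) we may then move $k/N$ to a finite grid. This proves (ii).

The same approximations show that $L_N^\delta\to_D(2\delta)^{-1}\int_0^11\{|G(t)|\le\delta\}dt$, jointly for finitely many $\delta$. By (A.15) the limits are Cauchy in $L^1$ as $\delta\to0$. So $\mathcal L$ exists and $L_N\to_D\mathcal L$.

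It remains to prove positivity. Suppose first that $G$ is a standard or fractional Brownian motion with index $H$. Let $\mathcal L(t)$ be its local time at zero up to time $t$. The increasing events $\{\mathcal L(t)>0\}$ have equal probability by self-similarity, so they coincide almost surely. This event is invariant under scaling. Scaling is ergodic, because $e^{-Ht}G(e^t)$ is a stationary Gaussian process whose covariance tends to zero. Since $E\mathcal L>0$, the event has probability one.

Now let $d>0$ and $0<\mu<\infty$, and write $\mathcal L_\mu$ for $\mathcal L$. The process $G_\mu(t\,\cdot)$ has the law of a multiple of $G_{t\mu}$. Hence $P(\mathcal L_\mu>0)\ge P(\mathcal L_{t\mu}>0)$ for $t\le1$.

If $\mu_i\to0$, choose increasing $N_i$ so that, with $\lambda_{N_i}=\mu_i/N_i$, the laws of $L_{N_i}$ and $\mathcal L_{\mu_i}$ are within Lévy distance $1/i$. Since $L_{N_i}\to_D\mathcal L_0$, we get $\mathcal L_{\mu_i}\to_D\mathcal L_0$. Letting $t\to0$, the portmanteau theorem gives $P(\mathcal L_\mu>0)=1$. ∎

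**Proposition A.1.** Let $U_N=\sum_{j\ne k}u_ju_kW_{jk}$. If $h\to0$ and $n^2h\to\infty$, then

$$\big(U_N/(n\sqrt h),L_N\big)\to_D(\sigma^2\tau\mathcal L\mathcal N,\mathcal L).$$

*Proof.* By Lemma A.3(ii), replacing $u$ by $u^{(m)}$ changes $U_N/(n\sqrt h)$ by at most $C[u-u^{(m)}]$ in $L^1$. The variance of $u_0^{(m)}$ tends to $\sigma^2$. We may therefore assume that $u=u^{(m)}$. Fix $l=m+m_0+2$ and put

$$X_j=u_jW(x_j,\cdot),\qquad S_k=\sum_{j\le k}X_j,\qquad \xi_k=u_kS_{k-l}(x_k),\qquad D_k=\frac{\xi_k-E_{k-1}\xi_k}{n\sqrt h}.$$

Lemma A.3(ii) gives $\mathcal M(X)\le C\sqrt{nh}$, so $\max\|S_k\|^2=O_P(nh)$.

*Step 1: reduction to a martingale.* For $0<k-j<l$, (A.5) gives $P(W_{jk}\ne0)\le Ch/v_j$. Hence $U_N=2\sum\xi_k+O_P(nh)$. Next,

$$E_{k-1}\xi_k=\langle\Pi S_{k-l},z_{k,1}^u\rangle+\langle S_{k-l},(1-\Pi)z_{k,1}^u\rangle .$$

Averaging $W(x,\cdot)$ over cells produces a kernel bounded by $Ch/\delta$, so $\mathcal M(\Pi X)\le C_\delta h\sqrt n$. The two inequalities of Proposition 3.2 now give

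$$E\Big|\sum_kE_{k-1}\xi_k\Big|+E\Big\{\sum_k(E_{k-1}\xi_k)^2\Big\}^{1/2}\le C_\delta nh+C\sqrt{nh}\,\mathcal M((1-\Pi_\delta)z^u).$$

Let $N\to\infty$ and then $\delta\to0$. By Lemma A.2 the left side is $o(n\sqrt h)$. Thus

$$\frac{U_N}{n\sqrt h}=2\sum D_k+o_P(1),\qquad \Big(\sum D_k^2\Big)^{1/2}=\Big(\frac{\sum\xi_k^2}{n^2h}\Big)^{1/2}+o_P(1).\tag{A.16}$$

*Step 2: small and sparse increments.* Cover $I$ by $O(1/h)$ intervals $J$ of length $h$. Then

$$S^*:=\max_k\|S_k\|_\infty\le C\max_J\nu(J)\le C+C\Big\{\sum_J\binom{\nu(J)}3\Big\}^{1/3}.$$

By (A.5), $(ES^{*3})^{1/3}\le C(1+nh^{2/3})=o(n\sqrt h)$. Hence $E\max D_k^2\to0$.

Lemma A.1(ii) at lag one gives $\sum E_{k-1}|\xi_k|\le C\max\|S_k\|\sum V_k=O_P(n^{3/2}\sqrt h)$. By Lenglart's inequality, $\sum|D_k|=O_P(\sqrt n)=o_P(\sqrt N)$.

*Step 3: the local norms of $S_k$.* Put $\Gamma_k=S_k^2/(nh)$. For a fixed interval $J\subset I$ let $H^J(x,x')=\int_JW(x,y)W(x',y)dy$. Then

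$$\int_JS_k^2=\sum_{i,j\le k}u_iu_jH^J(x_i,x_j),\qquad \|H^J\|_\star\le Ch^{3/2}.$$

By Lemma A.3(ii), the off-diagonal part is $O_P(nh^{3/2})$, uniformly in $k$. For the diagonal part use Proposition 3.1(iii) with $\chi_N(x)=H^J(x,x)/h$, together with (A.10). We obtain

$$\max_k\Big|\int_J\Gamma_k-\sigma^2\kappa_2L_{N,k}\int_J\pi^2\Big|\to_P0.\tag{A.17}$$

In particular $\max_k\|\Pi_\delta\Gamma_k\|_\infty\le CL_N+o_P(1)$ for each $\delta$, with $C$ independent of $\delta$.

*Step 4: quadratic variation.* We have $\sum\xi_k^2/(n^2h)=n^{-1}\sum u_k^2\Gamma_{k-l}(x_k)$. For each cell $J$, Proposition 3.1(iii) gives

$$n^{-1}\sum_{i\le k}u_i^21_J(x_i)=\sigma^2|J|L_{N,k}+o_P(1),$$

uniformly in $k$. The sequence $L_{N,k}$ is nondecreasing with jumps $O(1/n)$. Summation by parts therefore gives

$$n^{-1}\sum_ku_k^21_J(x_k)L_{N,k-l}=\tfrac12\sigma^2|J|L_N^2+o_P(1).$$

Combining this with (A.17) and summing over the cells,

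$$n^{-1}\sum_ku_k^2(\Pi\Gamma_{k-l})(x_k)=\tfrac14\sigma^4\tau^2L_N^2+o_P(1).\tag{A.18}$$

It remains to treat $Y_k=u_k^2(\Gamma_{k-l}-\Pi\Gamma_{k-l})(x_k)$. Put $\tilde x_k=x_k-a_{l-1}\zeta(k-l+1)$. None of $u_k$, $\tilde x_k$ and $\Gamma_{k-l}$ involves $\eta_{k-l+1}$. Integrate out this variable, and move the self-adjoint operator $1-\Pi$ onto the density $\tilde p_{l-1}(\cdot-\tilde x_k)$. Since $\Gamma_{k-l}\ge0$,

$$|E_{k-l}Y_k|\le C\|\Pi\Gamma_{k-l}\|_\infty\,E_{k-l}\int_I\operatorname{osc}_\delta\tilde p_{l-1}(y-\tilde x_k)dy .$$

By Lemma A.1(i), the sum over $k$ of the last factor has mean at most $Cn\|\operatorname{osc}_\delta\tilde p_{l-1}\|_1$. With Step 3, $n^{-1}\sum|E_{k-l}Y_k|$ tends to zero in probability as $N\to\infty$ and then $\delta\to0$.

Finally, Lemma A.1(ii) and Step 2 give

$$n^{-2}\sum_kE_{k-l}Y_k^2\le\frac{CS^{*2}}{n^2h}\,\max_k\|\Gamma_k\|_1\;n^{-1}\sum_kV_k=o_P(1),$$

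so $n^{-1}\sum(Y_k-E_{k-l}Y_k)=o_P(1)$. By (A.16) and (A.18), $\sum D_k^2=\frac14\sigma^4\tau^2L_N^2+o_P(1)$. Lemma A.4(ii) completes the proof. ∎

The last two propositions use the following representation of a Lipschitz function on $I$:

$$r(x)=r(\min I)+\int_Ir'(t)1\{x>t\}dt.\tag{A.19}$$

It turns an $L^1$ bound for a random linear functional, uniform over these indicators, into a bound of the same order for its supremum over $\|r\|_{\rm Lip}\le1$. The same applies to each argument of a bilinear functional.

**Proposition A.2.** Let $r_N=m_N+\hat r$ on $I$, where $m_N$ is deterministic and uniformly bounded. Suppose that $\|K_hm_N\|_\pi+\|\hat r\|_{\rm Lip}=O_P(\varepsilon_N)$ with $\varepsilon_N=O(1)$. Then

$$\sum_{j\ne k}\hat u_j\hat u_kW_{jk}=U_N+n^2hL_N^2\|K_hr_N\|_\pi^2+O_P\big(n\sqrt h(\|m_N\|_\infty+\varepsilon_N)+n^{3/2}h\varepsilon_N\big).$$

*Proof.* We have $\iint r(x)\tilde r(y)W(x,y)dxdy=h\int(K_hr)(K_h\tilde r)\pi$. The remainder therefore equals $2B_1(r_N)+B_2(r_N,r_N)$, where

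$$B_1(r)=\sum_{j\ne k}u_jr(x_k)W_{jk},\qquad B_2(r,\tilde r)=\sum_{j\ne k}r(x_j)\tilde r(x_k)W_{jk}-n^2hL_N^2\int(K_hr)(K_h\tilde r)\pi .$$

Young's inequality gives $\|\int W(\cdot,y)r(y)dy\|\le Ch\|K_hr\|_\pi$. For deterministic $r,\tilde r$, Lemma A.3(iii) then yields

$$E|B_1(r)|\le Cn\sqrt h\|r\|_\infty+Cn^{3/2}h\|K_hr\|_\pi,$$

$$E|B_2(r,\tilde r)|\le Cn\sqrt h\|r\|_\infty\|\tilde r\|_\infty+Cn^{3/2}h\big(\|r\|_\infty\|K_h\tilde r\|_\pi+\|\tilde r\|_\infty\|K_hr\|_\pi\big).$$

These bounds cover $B_1(m_N)$ and $B_2(m_N,m_N)$. By (A.19), each of $B_1(\hat r)$, $B_2(m_N,\hat r)$ and $B_2(\hat r,\hat r)$ is $O_P(\varepsilon_N(n\sqrt h+n^{3/2}h))$. ∎

**Proposition A.3.** Let $f_N$ be uniformly bounded on $I$, let $\hat\theta_N$ be given by (5), and put $\hat r=g_{\theta_N}-g_{\hat\theta_N}$. Then

$$\|r_N\|_\pi=\Delta_N+O_P(n^{-1/2}),\qquad |\hat\theta_N-\theta_N|+\|\hat r\|_{\rm Lip}=O_P(\Delta_N+n^{-1/2}).$$

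*Proof.* For deterministic, uniformly bounded $\chi$ on $I$, Lemma A.3(i) and (A.19) give

$$\sup_{\|r\|_{\rm Lip}\le1}\Big\{\Big|\sum_ku_k(\chi r)(x_k)\Big|+\Big|\sum_k(\chi r)(x_k)-nL_N\int\chi r\Big|\Big\}=O_P(\sqrt n).$$

The definition of $\hat\theta_N$ implies

$$\sum_k\pi(x_k)\{2u_k\hat r(x_k)+2m_N(x_k)\hat r(x_k)+\hat r(x_k)^2\}\le0 .$$

Compactness of $\Theta$ gives $\|\hat r^2\|_{\rm Lip}\le C\|\hat r\|_{\rm Lip}$, and Proposition 3.1(i) gives $1/L_N=O_P(1)$. Taking $\chi=\pi$ and $\chi=\pi m_N$ above, we obtain

$$0\le\|r_N\|_\pi^2-\Delta_N^2\le O_P(n^{-1/2})\|\hat r\|_{\rm Lip}.$$

By Assumption 5.2,

$$|\hat\theta_N-\theta_N|+\|\hat r\|_{\rm Lip}\le C\|\hat r\|_\pi\le C(\|r_N\|_\pi+\Delta_N).$$

The last two displays give $0\le\|r_N\|_\pi-\Delta_N\le O_P(n^{-1/2})$, and both claims follow. ∎
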